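# Local Bias and Variance of Generalized Gamma Kernel Estimators: A Short Proof by Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirukawa and Sakudo (2013) approximate the bias and variance of density estimators built on their Generalized Gamma kernels. This paper reproves their theorem for a random sample from a twice continuously differentiable density on $[0,\infty)$, at design points that are fixed or move within a bounded set. The kernels are log-concave, and as a result one elementary inequality controls every remainder, in the bias and in the variance, near the origin and away from it. No global bound on the density or its derivatives is required, and one of the five conditions defining the kernels can be dropped. The constants for the Modified Gamma, Weibull and Nakagami-$m$ kernels then follow from one change of variable, with no expansion of the gamma function.

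**Keywords:** Asymmetric kernel; density estimation; Generalized Gamma kernels; log-concavity.
**JEL Classification Codes:** C13; C14.
**MSC Codes:** 62G07; 62G20.

## 1 Introduction

The subject of this paper is kernel estimation of a density $f$ from nonnegative data, such as incomes or insurance losses. A symmetric kernel puts weight below the origin and is therefore biased near it. Chen (2000) avoids the problem by smoothing with Gamma densities whose shape depends on the design point. Hirukawa and Sakudo (2013; "HS" hereafter) embed his Modified Gamma kernel in a class of Generalized Gamma ("GG") kernels specified by five conditions. Their main result, Theorem 1, gives the leading bias and variance for the whole class. Their Theorem 2 evaluates the constants for three members.

HS handle the two moments by separate arguments. For the bias, they take the expectation of a Taylor expansion. For the variance, they identify the squared kernel with a multiple of a second GG density, compute its mean, control that mean by their Condition 4, and invoke the mean-value theorem. Both arguments leave a remainder unestimated, which matters because the assumptions allow $f$ and its derivatives to be unbounded. The three examples then take nine verifications, based on Stirling's formula, the series for $\log\Gamma$ and the duplication formula.

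Other general treatments are available. Kokonendji and Somé (2015, Proposition 2.11) express the bias and variance at a fixed point through the first two moments and the $L^2$ norm of the kernel, assuming for the variance that $f$ is bounded. Lemma A2 below has the same form. Hoffmann and Jones (2015) replace the kernel by a Gaussian approximation and expand $f$ in a full Taylor series. That approach does not reach the Weibull kernel, whose limit is not Gaussian. GG kernels are studied further by Hirukawa and Sakudo (2015) and Igarashi and Kakizawa (2018); see Ouimet (2026) for a recent account.[^1]

The proof given here starts from the observation that every kernel in the HS class is log-concave. Markov's inequality locates two nearby points between which such a kernel falls by half, and log-concavity makes it keep falling at least as fast. This yields a single inequality, (A3), that bounds all the remainders. The second GG density and Condition 4 disappear, and the estimate is the same for interior and boundary points. For the examples, one dominated convergence argument replaces the expansions of the gamma function.

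The tools themselves are classical. Splitting a kernel integral into near and far parts goes back at least to Parzen (1962). Exponential decay of log-concave densities is well known (e.g. Lovász and Vempala, 2007; Cule and Samworth, 2010), and the version needed here is proved in full. The change of variable used for the examples is essentially the parametrization of Prentice (1974).

Section 2 defines the kernels and states the two theorems, and Section 3 concludes. The Appendix contains the proofs.

Throughout, limits are taken as $n\to\infty$, $b=b_n$ is the smoothing parameter, and "pdf" means probability density function. The design point $x=x_n\ge 0$ may depend on $n$. As in HS, it is called *interior* if $x/b\to\infty$ and *boundary* if $x/b\to\kappa\in(0,\infty)$. The notation $a_n\sim a_n'$ means $a_n/a_n'\to1$.

## 2 The Generalized Gamma Class

### 2.1 Definition

The sampling assumptions are those of HS.

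**Assumption 1.** $X_1,\dots,X_n$ are independent, with common pdf $f$ on $[0,\infty)$.

**Assumption 2.** $f$ has two continuous derivatives on $[0,\infty)$.

**Assumption 3.** $b\to0$ and $nb\to\infty$.

Let $\alpha,\beta,\gamma$ be positive functions of $(x,b)$. The kernel is the pdf of Stacy (1962), scaled to have mean $\beta$:

$$
K_{GG}(u;x,b)=\frac{\gamma u^{\alpha-1}\exp\{-(u/s)^\gamma\}}{s^\alpha\,\Gamma(\alpha/\gamma)}\,\mathbf 1\{u\ge0\},
\qquad s:=\frac{\beta\,\Gamma(\alpha/\gamma)}{\Gamma\{(\alpha+1)/\gamma\}}. \tag{1}
$$

The estimator is $\hat f_{GG}(x)=n^{-1}\sum_{i=1}^nK_{GG}(X_i;x,b)$. Put

$$
M_b(x):=\frac{\Gamma(\frac\alpha\gamma)\,\Gamma(\frac{\alpha+2}\gamma)}{\Gamma(\frac{\alpha+1}\gamma)^2},
\qquad
A_{b,2}(x):=\frac{\gamma\,\Gamma(\frac{\alpha+1}\gamma)\,\Gamma(\frac{2\alpha-1}\gamma)}{2^{(2\alpha-1)/\gamma}\,\beta\,\Gamma(\frac\alpha\gamma)^3}.
$$

Only the following parts of Definition 1 of HS are needed, and they keep their original numbers. Order symbols refer to the sequence $(x_n,b_n)$ under study.

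**Condition 1.** For some positive constants $C_1,C_2,C_3$, one has $\beta=x$ if $x\ge C_1b$, and $\beta=\varphi_b(x)\in[C_2b,C_3b]$ if $x<C_1b$.

**Condition 2.** $\alpha\ge1$ and $\gamma\ge1$.

**Condition 3.** $M_b(x)=1+\psi(x)b+o(b)$ if $x\ge C_1b$, where $\psi$ is continuous on $(0,\infty)$, and $M_b(x)=O(1)$ if $x<C_1b$.

**Condition 5.** $A_{b,2}(x)\sim V_I(2)(xb)^{-1/2}$ for interior $x$, and $A_{b,2}(x)\sim V_B(2)b^{-1}$ for boundary $x$. Both constants are positive, and $V_B(2)$ may depend on $\kappa$.

HS also require continuity and smooth joins of the parameters, a bound on $\alpha$ near the origin, Condition 4, and analogues of Condition 5 for other powers of the kernel. Since these requirements are simply omitted, all of their kernels are covered.

### 2.2 Convergence Properties of the Estimator

**Theorem 1.** *Let Assumptions 1–3 and Conditions 1, 2, 3 and 5 hold, and let the design point be fixed or, more generally, bounded. Then*

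$$
Bias\{\hat f_{GG}(x)\}=
\begin{cases}
\frac12x^2\{\psi(x)+o(1)\}\{f''(x)+o(1)\}\,b&\text{for }x\ge C_1b,\\[2pt]
\xi_b(x)f'(x)\,b+O(b^2)&\text{for }x<C_1b,
\end{cases}
$$

*where $\xi_b(x):=\{\varphi_b(x)-x\}/b=O(1)$, and*

$$
Var\{\hat f_{GG}(x)\}=
\begin{cases}
\dfrac{V_I(2)}{nb^{1/2}\sqrt x}\,\{f(x)+o(1)\}&\text{for interior }x,\\[8pt]
\dfrac{V_B(2)}{nb}\,\{f(x)+o(1)\}&\text{for boundary }x.
\end{cases}
$$

This is Theorem 1 of HS with the error terms displayed. Each formula gives their asymptotic equivalence when the relevant factors ($\psi$ and $f''$, or $\xi_bf'$, or $f$) stay away from zero, and it remains meaningful when they vanish. Boundedness of $x$ is implicit in HS, and the result is false without it.[^2]

### 2.3 Examples

The Modified Gamma ("MG"), Weibull ("W") and Nakagami-$m$ ("NM") kernels all have $C_1=2$ and $\varphi_b(x)=x^2/(4b)+b$. With $t:=x/b$, their shape parameters are as follows.

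| Kernel | $\alpha$ for $t\ge2$ | $\alpha$ for $t<2$ | $\gamma$ |
|---|---|---|---|
| MG | $t$ | $t^2/4+1$ | $1$ |
| W | $\sqrt{2t}$ | $t/2+1$ | $\alpha$ |
| NM | $t$ | $t^2/4+1$ | $2$ |

**Theorem 2.** *Let Assumptions 1–3 hold and let $x$ be bounded. The estimator $\hat f_j$ with kernel $j\in\{MG,W,NM\}$ satisfies*

$$
Bias\{\hat f_j(x)\}=
\begin{cases}
c_j\,xf''(x)\,b+o(b)&\text{for }x\ge2b,\\
\{x/(2b)-1\}^2f'(x)\,b+O(b^2)&\text{for }x<2b.
\end{cases}
$$

*For interior $x$, the error $o(b)$ improves to $o(xb)$. The variance is as in Theorem 1, with $V_B(2)=A_{1,2}(\kappa)$. The remaining constants are:*

| $j$ | $c_j$ | $V_I(2)$ |
|---|---|---|
| MG | $1/2$ | $1/(2\sqrt\pi)$ |
| W | $\pi^2/24$ | $1/(2\sqrt2)$ |
| NM | $1/4$ | $1/\sqrt{2\pi}$ |

These are the constants in Theorem 2 of HS. When $x\ge2b$ and $x/b$ is bounded, the bias and its stated leading term are both $O(b^2)$, and the approximation must be read additively. For instance, if $x=2b$ and $f''(0)\neq0$, then (A1) and Lemma A2 show that their ratio for the W kernel tends to $(4/\pi-1)/(\pi^2/24)\ne1$.

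## 3 Conclusion

Under Assumptions 1–2 and at bounded design points, the leading bias and variance for a concentrating log-concave kernel are determined by its mean, its second moment and its $L^2$ norm. Condition 2 of HS supplies log-concavity, and Conditions 1, 3 and 5 prescribe these three numbers. The extensions in HS to bias correction, dependent data and densities with a pole have not been considered here.

## A Appendix

For a pdf $K$ and a design point $x$, let $\theta$ be a random variable with pdf $K$, and write

$$
d:=E|\theta-x|,\qquad \tau^2:=E(\theta-x)^2,\qquad A:=\int K^2 .
$$

Note that $0<d\le\tau$. For the kernel (1), the integral $\int_0^\infty u^{a-1}e^{-(u/s)^\gamma}du=s^a\Gamma(a/\gamma)/\gamma$ gives

$$
E\theta=\beta,\qquad \tau^2=(\beta-x)^2+\beta^2\{M_b(x)-1\},\qquad A=A_{b,2}(x). \tag{A1}
$$

### A.1 Proof of Theorem 1

Two lemmata are used, neither of which involves the GG form.

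**Lemma A1.** *For every $\delta>0$ there is $d_0>0$ such that, for every log-concave pdf $K$ on $\mathbb R$ and every $x$ with $d\le d_0$,*

$$
K(u)\le d^3\,2^{-|u-x|}\qquad\text{whenever }|u-x|\ge\delta .
$$

**Lemma A2.** *Let Assumptions 1–2 hold and let $x$ be bounded. Let $K=K_n$ be log-concave pdfs supported in $[0,\infty)$, with $\tau$ and $A$ finite and $d\to0$. Then $\hat f:=n^{-1}\sum_iK(X_i)$ satisfies*

$$
E\hat f-f(x)=(E\theta-x)f'(x)+\frac{\tau^2}2\{f''(x)+o(1)\},
\qquad
Var(\hat f)=\frac An\{f(x)+o(1)\}. \tag{A2}
$$

#### A.1.1 Proof of Lemma A1

By Markov's inequality, $K$ has mass at least $1/2$ on $[x-2d,x+2d]$ and at most $1/4$ on $[x+4d,x+8d]$. Hence the first interval contains a point $a$ with $K(a)\ge1/(8d)$, and the second contains a point $c$ with $K(c)\le1/(16d)$. Since $0<c-a\le10d$, concavity of $\log K$ gives, for $u>x+8d$,

$$
K(u)\le K(c)\left\{\frac{K(c)}{K(a)}\right\}^{\frac{u-c}{c-a}}
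\le\frac1{16d}\,2^{-\frac{u-x-8d}{10d}}
\le\frac1d\,2^{-\frac{|u-x|}{10d}}.
$$

By reflection, the final bound also holds for $u<x-8d$. If $d<\min(\delta/8,1/10)$ and $|u-x|\ge\delta$, it follows that

$$
2^{|u-x|}K(u)\le d^{-1}2^{\delta-\delta/(10d)}.
$$

The right-hand side is at most $d^3$ for all sufficiently small $d$. ■

#### A.1.2 Proof of Lemma A2

For $u\ge0$, define the Taylor remainders

$$
r_0(u):=f(u)-f(x),\qquad r_2(u):=r_0(u)-f'(x)(u-x)-\tfrac12f''(x)(u-x)^2 .
$$

Fix $\epsilon>0$ and let $k\in\{0,2\}$. Because $x$ is bounded and $f,f''$ are uniformly continuous on compact sets, there is a $\delta>0$, independent of $n$, such that $|r_k(u)|\le\epsilon|u-x|^k$ for $|u-x|<\delta$.

Moreover, $r_k$ is the pdf $f$ minus a polynomial in $u-x$ with bounded coefficients. Hence $\int_0^\infty|r_k(u)|2^{-|u-x|}du\le L$ for some $L$ independent of $n$.

Split the next integral at $|u-x|=\delta$ and apply Lemma A1 to the far part. For $j\in\{1,2\}$ and all large $n$,

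$$
\left|\int_0^\infty K^j(u)\,r_k(u)\,du\right|\le\epsilon\int_0^\infty|u-x|^kK^j(u)\,du+Ld^{3j}. \tag{A3}
$$

**Bias.** For $(j,k)=(1,2)$, the right-hand side of (A3) is at most $(\epsilon+Ld)\tau^2$. As $\epsilon$ is arbitrary, $\int Kr_2=o(\tau^2)$. Since $E\hat f=\int Kf$, this is the first part of (A2).

**Variance.** The kernel has mass at least $1/2$ on an interval of length $4d$, so the Cauchy–Schwarz inequality gives $A\ge1/(16d)\to\infty$. Taking $k=0$ in (A3) yields $\int Kf=f(x)+o(1)$ and $\int K^2f=A\{f(x)+o(1)\}$. Therefore

$$
n\,Var(\hat f)=\int K^2f-\Big(\int Kf\Big)^2=A\{f(x)+o(1)\}.\qquad■
$$

#### A.1.3 Proof of Theorem 1

By Condition 2, $(\alpha-1)\log u-(u/s)^\gamma$ is concave, so the kernel (1) is log-concave. By (A1) and Conditions 1 and 3,

$$
(E\theta-x,\ \tau^2)=
\begin{cases}
\big(0,\ x^2\{\psi(x)+o(1)\}b\big)&\text{for }x\ge C_1b,\\
\big(\xi_b(x)b,\ O(b^2)\big)&\text{for }x<C_1b,
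\end{cases} \tag{A4}
$$

where $|\xi_b(x)|\le C_1+C_3$.

To see that $d\to0$, it suffices to consider subsequences along which $x$ converges. If the limit is zero, then $d\le\beta+x\to0$ by Condition 1 alone. If it is positive, then $d\le\tau\to0$ by (A4) and the continuity of $\psi$.

Thus Lemma A2 applies. Substituting (A4) and Condition 5 into (A2) gives all four formulae. ■

### A.2 Proof of Theorem 2

All three kernels have $\alpha,\gamma\ge1$ and are therefore log-concave. By passing to subsequences, one may assume that $t=x/b$ is either bounded or tends to infinity.

**Bounded $t$.** The parameters $\alpha$, $\beta/b$ and $\gamma$ are continuous functions of $t\in[0,\infty)$, each at least $1$. Hence $M_b(x)=M_1(t)$ and $bA_{b,2}(x)=A_{1,2}(t)$ are continuous in $t$. By (A1), $d\le\tau=O(b)$, and Lemma A2 gives the bias $(\beta-x)f'(x)+O(b^2)$.

For $t<2$, one has $\beta-x=(t/2-1)^2b$. For $t\ge2$, one has $\beta=x$ and $c_jxf''(x)b=O(b^2)$. This proves the bias formulae. If $t\to\kappa$, then $bA\to A_{1,2}(\kappa)$, which proves the boundary variance formula.

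**$t\to\infty$.** Define $Z$ by $\theta=me^{hZ}$, where

$$
m:=s(\alpha/\gamma)^{1/\gamma},\qquad h:=(\alpha\gamma)^{-1/2},\qquad q:=(\gamma/\alpha)^{1/2}.
$$

In each example, $q\le1$ for $t\ge2$, $h\to0$, and $q$ tends to a limit $q_0\in\{0,1\}$. By (1), $Z$ has pdf $p_q\propto e^{-g_q}$, where

$$
g_q(z):=\frac{e^{qz}-1-qz}{q^2}=z^2\int_0^1(1-v)e^{qzv}\,dv .
$$

The integral extends $g_q$ continuously to $q=0$. It also shows that $g_q(z)\ge g_1(-|z|)\ge|z|-1$ for $q\in[0,1]$. Hence $\int e^{-g_q}$ is positive and continuous in $q\in[0,1]$. It follows that $p_q(z)$ is continuous in $q$ and that $p_q(z)\le Ce^{-|z|}$ for an absolute constant $C$.

For $h\le1/4$, one has $e^{\pm hz}\le e^{|z|/4}$ and $|e^{hz}-1|/h\le|z|e^{|z|/4}$. Dominated convergence therefore gives $x/m=Ee^{hZ}\to1$, and then

$$
\tau^2=(mh)^2\,Var\Big(\frac{e^{hZ}-1}h\Big)\sim(xh)^2\sigma_{q_0}^2,
\qquad
A=\frac1{mh}\int p_q^2(z)e^{-hz}dz\sim\frac1{xh}\int p_{q_0}^2 ,
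$$

where $\sigma_{q_0}^2$ is the variance of $p_{q_0}$.

Here $p_0$ is the standard normal pdf, so $\sigma_0^2=1$ and $\int p_0^2=1/(2\sqrt\pi)$. Likewise $p_1(z)=\exp(z-e^z)$ is the reflected Gumbel pdf, so $\sigma_1^2=\pi^2/6$ and $\int p_1^2=\int_0^\infty we^{-2w}dw=1/4$. The limits are thus:

| Kernel | $h^2$ | $q_0$ | $\lim\tau^2/(xb)$ | $\lim A\sqrt{xb}$ |
|---|---|---|---|---|
| MG | $b/x$ | $0$ | $1$ | $1/(2\sqrt\pi)$ |
| W | $b/(2x)$ | $1$ | $\pi^2/12$ | $1/(2\sqrt2)$ |
| NM | $b/(2x)$ | $0$ | $1/2$ | $1/\sqrt{2\pi}$ |

In particular $d\le\tau\to0$. Since $E\theta=x$, Lemma A2 gives the bias $c_jxf''(x)b+o(xb)$ and the stated interior variance. ■

[^1]: I rely on Ouimet's account of these two journal articles and have not examined their proofs. Numbering and comparisons refer to the 2013 manuscript.

[^2]: Take the Modified Gamma kernel of Section 2.3 with $b=n^{-1/2}$ and $x=n$, and a smooth pdf $f$ that equals $1$ in a neighborhood of each positive integer. The maximum of the kernel is $O\{(xb)^{-1/2}\}\to0$. The bias therefore tends to $-1$, although $f''(x)=0$.
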